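# Finite Sample Analysis of Pole Identification for Stochastic Systems: Polynomially Many Trajectories Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing finite sample guarantees for the poles of a linear time-invariant (LTI) system with $n$ states and $m$ outputs depend on its smallest Hankel singular value. This has led to the conclusion that estimating real poles to constant accuracy takes a sample size super-polynomial in $n/m$. In this paper, we show that polynomially many output trajectories of a stochastic system suffice, and we determine the exponent. For systems with real poles, well-conditioned eigenvectors and modes that are as visible as under generic sensors, Hausdorff error $\varepsilon\le 1/3$ requires exactly
$$N=m\,(n/m)^{\frac{\pi}{2\arctan 2\varepsilon}+o(1)}$$
trajectories. The upper bound uses the transient covariance of trajectories of logarithmic length. The lower bound holds for all estimators and all lengths. For complex poles, detecting a given pole has exponent $2/\omega$, where $\omega$ is a harmonic measure, and it takes exponentially many trajectories when $\omega=0$. As a consequence, we characterize the compact regions of stable poles that can be identified from polynomially many samples.

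## 1. Introduction

The poles of an LTI system determine its stability, its time constants and its resonances. When the system is driven by unmeasured noise, they are usually obtained by a subspace identification method (SIM) [2]. Such a method estimates a block Hankel matrix $\mathcal H_T$, factors it, and returns the eigenvalues of the resulting state matrix.

The finite sample theory distinguishes two situations. For *fully observed* systems, least squares is close to optimal [3]. For *partially observed* systems, error bounds of order $N^{-1/2}$ on the system matrices are known both with inputs [4, 5, 8] and without them [6, 7]. These bounds deteriorate with $\sigma_n(\mathcal H_T)$. The guarantees of [9] depend instead on the condition numbers of the observability and controllability matrices.

Sun, Hu and Wang [1] studied the poles of a stochastic system with real spectrum, observed along $N$ independent trajectories. They bounded the Hausdorff error of SIM by $\mathcal O(N^{-1/2n})$, up to logarithms. From the decay of $\sigma_n(\mathcal H_T)$, they concluded that constant accuracy needs a sample size super-polynomial in $n/m$. The same conclusion is drawn for the Ho–Kalman algorithm in [10]. Both arguments rest on an upper bound for one algorithm, but the known lower bounds for input-driven systems point the same way. Unbiased estimators of real poles need super-polynomially many samples [11], and systems with different poles can take exponentially many samples to distinguish [12].

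In this paper, we determine the sample complexity of the pole estimation problem of [1] over all estimators, for well-conditioned systems whose modes are visible at the output. It is polynomial in $n/m$. The reason is that restarted trajectories contain a transient, and full-rank process noise makes every mode contribute *positively* to it. Neighbouring modes can cancel in the Hankel matrix, but they cannot cancel in the transient.

Our analysis differs from that of [1] in three ways: **i)** it does not involve $\sigma_n(\mathcal H_T)$, the gaps between poles, or knowledge of $n$; **ii)** it allows trajectories much shorter than the system order; **iii)** its upper bounds are matched by lower bounds valid for every estimator.

The contributions are the following.

- We construct an estimator of real poles with Hausdorff error $\mathcal O(\log(1/\nu)/\log N)$, where $\nu$ is the visibility of the weakest mode (Theorem 1). For each individual system, we describe the locations at which a pole can be ruled out (Theorem 2).
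- We find the exact exponent of $n/m$ for detecting a pole (Theorem 3) and for estimating a real spectrum (Theorem 4).
- We prove that a compact region of stable poles is polynomially identifiable if and only if it equals its outer boundary (Theorem 5).

Several tools are borrowed. The Riccati increment in Lemma 1 is the one behind the Chandrasekhar recursions [13]. Step 3 of the estimator is Capon's method [14], which is also known as support estimation by Christoffel functions [15]. Harmonic measure is the classical exponent of stable analytic continuation [16], and [17] uses complex analysis and duality in a similar way to obtain statistical lower bounds. Lemma 5 is an explicit non-minimal stochastic realization [18], and the mixture argument for Theorem 3 follows [19].

Section 2 describes the model and the estimator. Section 3 gives finite sample error bounds, and Section 4 determines the sample complexity. Section 5 contains examples, and Section 6 concludes.

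**Notations**: $\mathbb D$ is the open unit disc and $\mathbb T$ is the unit circle. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and $\|f\|_E=\sup_E|f|$. The set of eigenvalues of $A$ is $\lambda(A)$, and $d_{\rm H}$ is the Hausdorff distance between subsets of $\mathbb C$. We write $M^{\rm H}$ for the conjugate transpose, $\otimes$ for the Kronecker product and $\preceq$ for the semidefinite order.

All proofs are collected in the appendix.

## 2. Problem Setup

Consider the real system $\theta=(A,C,\mathcal Q,\mathcal R)$ given by
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The noises $w_k\sim\mathcal N(\mathbf 0,\mathcal Q)$ and $v_k\sim\mathcal N(\mathbf 0,\mathcal R)$ and the initial state are all independent. The four matrices are **unknown**.

**Assumption 1.** The pair $(A,C)$ is observable, and $\mathcal Q,\mathcal R\succ\mathbf 0$.

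The Riccati map
$$\operatorname{Ric}(\Pi)=A\Pi A^\top+\mathcal Q-A\Pi C^\top(C\Pi C^\top+\mathcal R)^{-1}C\Pi A^\top$$
then has a unique positive semidefinite fixed point $P$ [20]. The innovation covariance is $\mathcal S=CPC^\top+\mathcal R$, and the Kalman gain is $K=APC^\top\mathcal S^{-1}$.

**Assumption 2.** The initial state satisfies $x_0\sim\mathcal N(\mathbf 0,\alpha P)$ for a known constant $\alpha\ge0$ with $\alpha\ne1$.

Both assumptions are in force throughout.

**Remark 1.** The value $\alpha=0$ is the usual start from rest. The value $\alpha=2$ gives exactly the output law of [1], where the innovation form starts from $\hat x_0\sim\mathcal N(\mathbf 0,P)$. Remark 5 shows that $\alpha=1$ has to be excluded.

We observe $N$ independent trajectories $(y_0^{(i)},\dots,y_T^{(i)})$ and wish to estimate the set $\lambda(A)$ in Hausdorff distance. Unless stated otherwise, **we use state coordinates in which $\mathcal Q=\mathbf I$**. They are unique up to an orthogonal transformation, so the following notions are well defined.

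**Definition 1.** A pole $\lambda$ is *$\nu$-visible* if it has a unit eigenvector $v$ with $\|Cv\|\ge\nu$. For $\beta\ge1$, a system is *$\beta$-regular* if:

1. its poles lie in $\overline{\mathbb D}$, and $A$ has an eigenvector matrix $V$ with $\|V\|\|V^{-1}\|\le\beta$;
2. $\|C\|\le\beta$ and $\|\mathcal R\|\le\beta$;
3. either $\alpha=0$ or $\|P\|\le\beta$.

**Remark 2.** Some visibility is needed, since an almost unobservable pole can be moved without noticeable effect. Its natural size is $\sqrt{m/n}$. Indeed, if $A$ has orthonormal eigenvectors $v_i$, then $\sum_i\|Cv_i\|^2\le m\|C\|^2$, and generic sensors share this total evenly (Section 5).

### 2.1 Identification from the transient covariance

Let $y_p$ stack $y_0,\dots,y_{T-1}$, and let $y_f$ stack $y_1,\dots,y_T$. Define
$$\Sigma_p\triangleq\operatorname{Cov}(y_p),\qquad \Sigma_f\triangleq\operatorname{Cov}(y_f\mid y_0),$$
$$\Gamma_T\triangleq\begin{bmatrix}C\\ CA\\ \vdots\\ CA^{T-1}\end{bmatrix},\qquad \Psi(z)\triangleq\begin{bmatrix}\mathbf I_m\\ z\mathbf I_m\\ \vdots\\ z^{T-1}\mathbf I_m\end{bmatrix}.$$

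**Lemma 1.** There is a matrix $W$ with $\mathcal Q\preceq W\preceq P$ such that
$$\mathcal G_T\triangleq\frac{\Sigma_f-\Sigma_p}{1-\alpha}=\Gamma_TW\Gamma_T^\top .$$
If $\alpha=0$, then $W=\mathcal Q$.

The matrix $\mathcal G_T$ takes the place of the Hankel matrix. Given a visibility level $\nu$ and a failure probability $\delta$, the estimator has three steps.

**Step 1**: Form the sample second moment matrix of $(y_0,\dots,y_T)$. Let $\widehat\Sigma_p$ be its leading $Tm\times Tm$ block, and let $\widehat\Sigma_f$ be the Schur complement of its leading $m\times m$ block.

**Step 2**: With $\xi\triangleq3\big(\sqrt{m(T+1)}+\sqrt{2\log(2/\delta)}\big)/\sqrt N$, compute
$$\widehat{\mathcal G}_T=\frac{\widehat\Sigma_f-\widehat\Sigma_p}{1-\alpha}+\frac{2\xi}{|1-\alpha|}\big(\widehat\Sigma_f+\widehat\Sigma_p\big).$$

**Step 3**: Return
$$\widehat\Lambda=\Big\{z\in\overline{\mathbb D}:\ \Psi(z)uu^{\rm H}\Psi(z)^{\rm H}\preceq\widehat{\mathcal G}_T\ \text{ for some }u\in\mathbb C^m\text{ with }\|u\|=\nu\Big\}.$$

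When $\widehat{\mathcal G}_T\succ\mathbf 0$, the condition in Step 3 reads $\lambda_{\min}\big(\Psi(z)^{\rm H}\widehat{\mathcal G}_T^{-1}\Psi(z)\big)\le\nu^{-2}$.

## 3. Finite Sample Analysis of System Poles

We first bound the error of $\widehat{\mathcal G}_T$. For a polynomial $f(\zeta)=\sum_{k<T}f_k\zeta^k$, define
$$F=[\,f_0\mathbf I_m\ \cdots\ f_{T-1}\mathbf I_m\,],\qquad \widehat g(f)\triangleq\|F\widehat{\mathcal G}_TF^{\rm H}\|^{1/2}.$$
Define also
$$\eta\triangleq\frac{4\xi\,\|\Sigma_f+\Sigma_p\|}{|1-\alpha|},\qquad \overline\eta\triangleq\frac{8T(T+1+\alpha)\beta^5\xi}{|1-\alpha|}.$$
Note that $\overline\eta\le1$ implies $\xi\le1/2$.

**Lemma 2.** If $\xi\le1/2$, then with probability at least $1-\delta$,
$$\mathcal G_T\preceq\widehat{\mathcal G}_T\preceq\mathcal G_T+\eta\mathbf I. \tag{1}$$
On this event, $\widehat\Lambda$ contains every $\nu$-visible pole in $\overline{\mathbb D}$. Moreover, for all $f$ of degree less than $T$,
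$$\|Cf(A)\|\le\widehat g(f)\le\|W\|^{1/2}\|Cf(A)\|+\sqrt\eta\,\|f\|_{\mathbb T}, \tag{2}$$
and $\nu|f(z)|\le\widehat g(f)$ for all $z\in\widehat\Lambda$. If the system is $\beta$-regular, then $\|W\|\le\beta$, $\eta\le\overline\eta$, and
$$\nu|f(z)|\le\beta^3\|f\|_{\lambda(A)}+\sqrt{\overline\eta}\,\|f\|_{\mathbb T}\qquad\text{for all }z\in\widehat\Lambda. \tag{3}$$

Applying (3) to a Chebyshev polynomial gives an end-to-end guarantee in which the order $n$ does not appear.

**Theorem 1.** Let the system be $\beta$-regular, with all poles real and $\nu$-visible. Let $k\ge1$ and $T=2k+1$, and suppose that
$$N\ge c_\alpha\,\beta^{10}\big(m+\log(2/\delta)\big)e^{10k},$$
where $c_\alpha$ depends only on $\alpha$. Then with probability at least $1-\delta$,
$$d_{\rm H}\big(\widehat\Lambda\cap\mathbb R,\ \lambda(A)\big)\le\frac{8}{7k}\log\frac{4\beta^3}{\nu}.$$

**Remark 3.** Constant accuracy therefore costs a number of trajectories polynomial in $m$, $\beta$ and $1/\nu$. There is also a bound for arbitrary $\nu$-visible poles in $\overline{\mathbb D}$, even if $A$ is not diagonalizable. Taking $T=n+1$ and the characteristic polynomial of $A$ in Lemma 2 gives $d_{\rm H}(\widehat\Lambda,\lambda(A))\le2(\eta/\nu^2)^{1/(2n)}$.

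We next describe what can be learned about an individual system. Define
$$d_{\nu,T}(z)\triangleq\inf\Big\{\Big(\sum_{k=0}^{T}\|CA^kx-z^kCx\|^2\Big)^{1/2}:\ x\in\mathbb C^n,\ \|x\|\le1,\ \|Cx\|\ge\nu\Big\}.$$
This quantity measures how closely a free response of the system can imitate a mode at $z$.

**Theorem 2.** The following hold for every system $\theta$.

**i)** If $\xi\le1/2$ and $\eta\le\nu^2/4$, then on the event (1) every $z\in\widehat\Lambda$ satisfies
$$d_{\nu',\,T-1}(z)\le\sqrt{T\eta},\qquad\text{where }\nu'=\frac{\nu}{2\|W\|^{1/2}}.$$

**ii)** Let $z\in\mathbb D\setminus\lambda(A)$ and $d_{\nu,T}(z)<\infty$. There is a system $\theta'$ of order at most $n+2$, with pole set $\lambda(A)\cup\{z,\bar z\}$, in which $z$ is $\frac{(1-|z|^2)\nu}{4(1+\|A\|)}$-visible. It has the same $\mathcal S$ and the same Markov parameters $CA^kK$ as $\theta$. The total variation distance between the laws of the data under $\theta$ and $\theta'$ is at most
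$$\frac{|1-\alpha|}{4\lambda_{\min}(\mathcal R)}\,\sqrt N\,d_{\nu,T}(z)^2 .$$

**Remark 4.** By part i), the estimator rules out a pole at $z$ once $d_{\nu,T}(z)$ is well above $N^{-1/4}$. By part ii), no valid procedure can do so while it is well below $N^{-1/4}$. The two thresholds agree up to the stated rescalings of $\nu$, one time step, and factors polynomial in $m$, $T$ and the norms involved.

## 4. Sample Complexity of System Poles

In this section, $\kappa\triangleq n/m$ and $\nu=\kappa^{-1/2}$. We fix $\alpha$ and a function $\beta=\beta(\kappa)$ with $\beta\to\infty$ and $\beta=\kappa^{o(1)}$, for example $\beta=\log\kappa$. Asymptotic statements refer to $\kappa\to\infty$ and are uniform in $m$.

**Definition 2.** For $E\subset\overline{\mathbb D}$, the class $\mathscr C(E)$ consists of the $\beta$-regular systems with $m$ outputs and order at most $n$ whose poles lie in $E$ and are $\nu$-visible.

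- $N_{\rm est}(E,\varepsilon)$ is the least $N$ for which, for some $T$, some estimator has Hausdorff error at most $\varepsilon$ with probability at least $3/4$ on every system in $\mathscr C(E)$.
- $N_{\rm test}(E,z)$ is the least $N$ for which, for some $T$, some test distinguishes $\mathscr C(E)$ from $\{\theta\in\mathscr C(\overline{\mathbb D}):z\in\lambda(A)\}$ with both error probabilities at most $1/4$.

**Definition 3** (Harmonic measure). For a closed set $E\subset\overline{\mathbb D}$ and $z\in\mathbb D$, let $\omega_E(z)$ be the probability that planar Brownian motion started at $z$ reaches $\mathbb T$ before it meets $E$.

We begin with the cost of detecting a single pole.

**Theorem 3.** Let $E\subset\mathbb D$ be nonempty, compact and closed under conjugation. Let $z\in\mathbb D\setminus E$ and $\omega=\omega_E(z)$.

**i)** If $\omega>0$, then $N_{\rm test}(E,z)=m\,\kappa^{2/\omega+o(1)}$.

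**ii)** If $\omega=0$, then $N_{\rm test}(E,z)\ge m\,e^{\Omega(\kappa)}$.

Both lower bounds hold even if the alternative is restricted to systems in $\mathscr C(E\cup\{z,\bar z\})$.

The main result of the paper concerns real spectra, including marginally stable ones.

**Theorem 4.** For every fixed $\varepsilon\in(0,1/3]$,
$$N_{\rm est}\big([-1,1],\varepsilon\big)=m\Big(\frac nm\Big)^{\frac{\pi}{2\arctan2\varepsilon}+o(1)} .$$
Every larger exponent is attained with $T=\mathcal O(\log\kappa)$, by an estimator that evaluates $\widehat g$ on a bounded number of polynomials. The formula remains true if the system is known to have exactly $n$ distinct poles.

**Remark 5.** The lower bounds allow any $T$, so longer trajectories cannot replace restarts. The systems in their proofs have identical innovation forms, up to an uncontrollable state. Hence they have the same Hankel matrices and the same stationary output law. For $\alpha=1$, or for stationary data, no sample size distinguishes them.

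Finally, we identify the property of the real line that makes the cost polynomial. The *outer boundary* of a compact set is the boundary of the unbounded component of its complement.

**Theorem 5.** Let $E\subset\mathbb D$ be nonempty, compact and closed under conjugation. If $E$ equals its outer boundary, then $N_{\rm est}(E,\varepsilon)\le m\kappa^{\mathcal O(1)}$ for every fixed $\varepsilon>0$. Otherwise, $N_{\rm est}(E,\varepsilon)\ge me^{\Omega(\kappa)}$ for all sufficiently small $\varepsilon$.

In this model, a **super-polynomial** sample size is thus necessary exactly when some poles can enclose another one. Real poles cannot do so.

## 5. Examples

The examples below are evaluated from the theorems. No simulations are reported.

*Generic sensors.* Let $A$ be symmetric with $\|A\|\le1$, and let $\mathcal Q=\mathbf I$, $\mathcal R=\mathbf I$, $\alpha=0$ and $m\le n$. Assume that the eigenvalues of $A$ are distinct, and let $C$ have independent $\mathcal N(0,4/n)$ entries. Standard Gaussian tail bounds show that, with probability at least $1-ne^{-m/4}-e^{-n/2}$, the system is $6$-regular and all its poles are $\sqrt{m/n}$-visible. For such systems $\Gamma_T$ is super-polynomially ill-conditioned at every polynomial horizon [11]. Nevertheless, Theorem 4 applies, with the following exponents.

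| $\varepsilon$ | $1/3$ | $1/4$ | $1/10$ | $1/20$ |
|---|---|---|---|---|
| exponent of $n/m$ | 2.67 | 3.39 | 7.96 | 15.76 |

*An overdamped chain with one sensor.* Let $A$ be tridiagonal, with $1/2$ on the diagonal and $1/4$ next to it. Observe the first coordinate only, with unit noise covariances and $\alpha=0$. The system is $1$-regular, and every pole has visibility at least
$$\sqrt{\tfrac2{n+1}}\,\sin\tfrac{\pi}{n+1}\ge\big(\tfrac2{n+1}\big)^{3/2}.$$
By Theorem 1, accuracy $\varepsilon$ is reached with $n^{\mathcal O(1/\varepsilon)}$ trajectories of length $\mathcal O(\varepsilon^{-1}\log n)$. The estimator makes no use of the chain structure.

*Complex poles.* By Theorem 5, poles confined to a circle $|z|=\rho<1$ are polynomially identifiable. Poles allowed anywhere in the disc $|z|\le\rho$ are not.

## 6. Conclusions

We have shown that the real poles of a well-conditioned stochastic system with visible modes can be estimated from polynomially many short trajectories, and we have found the exact exponent. In general, the cost of detecting a pole is set by the harmonic measure of the unit circle as seen from that pole.

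The results concern the set of poles. They do not recover multiplicities or the matrices $A$, $C$ and $K$. For enclosed poles, the sample complexity lies between $e^{\Omega(n/m)}$ and the bound $e^{\mathcal O(n)}$ of Remark 3, and this gap remains open when $m$ grows.

## Appendix

### A.1 Some Lemmas

The first lemma is classical.

**Lemma 3.** Let $E\subset\mathbb D$ be nonempty and compact, let $z\in\mathbb D\setminus E$, and let $\omega=\omega_E(z)$.

**i)** Every polynomial $f$ satisfies $|f(z)|\le\|f\|_E^{1-\omega}\|f\|_{\mathbb T}^{\omega}$.

**ii)** If $0<\omega'<\omega$, there is a polynomial $p$ with $\|p\|_E\le1<\|p\|_{\mathbb T}^{\omega'}<|p(z)|$.

*Proof.* Part i) is the two-constants theorem [21, Section 4.3].

For part ii), note that a Brownian path that reaches $\mathbb T$ without meeting $E$ stays at a positive distance from $E$. Hence there is a finite union $E'\subset\mathbb D\setminus\{z\}$ of closed discs, containing $E$ in its interior, with $\omega_{E'}(z)>\omega'$. The function $1-\omega_{E'}$ is the Green equilibrium potential of $E'$, normalized to equal one on $E'$ [22, Section II.5]. Thus
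$$\omega_{E'}(\zeta)-1=\int\log\Big|\frac{\zeta-a}{1-\bar a\zeta}\Big|\,d\sigma(a)$$
for a finite positive measure $\sigma$ on $\partial E'$.

Approximate $\sigma$ weakly by measures $k^{-1}\sum_i\delta_{a_i}$ on $\partial E'$, and let $B_k$ be the finite Blaschke product with zeros $a_i$. Then $k^{-1}\log|B_k|\to\omega_{E'}-1$ uniformly on $E\cup\{z\}$. So $q_k=B_k/\|B_k\|_E$ satisfies
$$k^{-1}\log|q_k(z)|\to\omega_{E'}(z),\qquad k^{-1}\log\|q_k\|_{\mathbb T}\to1 .$$
Fix a large $k$, approximate $q_k$ uniformly on $\overline{\mathbb D}$ by a Taylor polynomial, and divide by its norm on $E$. ∎

**Lemma 4.** Let $E_{s,r}=\{\lambda\in[-1,1]:|\lambda-s|\ge r\}$. Then $\omega_{E_{0,r}}(0)=\frac4\pi\arctan r$ for $0<r<1$. If $r\le2/3$, then $\omega_{E_{s,r}}(s)\ge\frac4\pi\arctan r$ for every $s\in(-1,1)$.

*Proof.* By symmetry, assume $s\ge0$. The map $\zeta\mapsto(\zeta-s)/(1-s\zeta)$ sends $s$ to $0$ and the two slits to $[-1,-t_-]$ and $[t_+,1]$. Here $t_\pm=r/(1-s^2\mp sr)$, except that $t_+=1$ when $s>1-r$.

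The map $\varphi(\zeta)=(\zeta+1/\zeta)/2$ sends the slit disc conformally onto the complement of $[-\varphi(t_-),\varphi(t_+)]$ in the Riemann sphere. It takes $0$ to $\infty$ and $\mathbb T$ to $[-1,1]$. Therefore $\omega_{E_{s,r}}(s)$ is the mass of $[-1,1]$ under the arcsine law on an interval of length $L=\varphi(t_-)+\varphi(t_+)$. Among subintervals of length two, the centred one has the least mass. Hence
$$\omega_{E_{s,r}}(s)\ge\frac2\pi\arcsin\frac2L,$$
with equality at $s=0$. There $L=r+1/r$, and the right-hand side equals $\frac4\pi\arctan r$.

It remains to show that $L\le r+1/r$ when $r\le2/3$. For $s\le1-r$, put $y=1-s^2$. Then
$$L=\frac yr+\frac{ry}{y^2-s^2r^2},\qquad r+\frac1r-L=\frac{s^2\,(y^2-r^2-r^4)}{r\,(y^2-s^2r^2)} .$$
The last expression is nonnegative, because $y\ge r(2-r)$ and $(2-r)^2\ge1+r^2$. For $s\ge1-r\ge r/2$, we have $t_+=1$ and $t_-$ increases with $s$, so $L$ decreases. ∎

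The next lemma adds a pole to a system without changing its innovation model.

**Lemma 5.** Let $\theta$ be a system, let $z\in\mathbb D\setminus\lambda(A)$, and let $x\in\mathbb C^n$ satisfy $\|x\|\le1$ and $Cx\ne0$. If $z$ is real, assume that $x$ is real and put $q=1$. Otherwise put $q=2$. Let
$$\tau=\sqrt{(1-|z|^2)/2},\qquad t=\tau/(1+\|A\|).$$
There is a system $\theta'$ of order $n+q$ with the following properties.

1. Its pole set is $\lambda(A)\cup\{z,\bar z\}$. The poles $z,\bar z$ have visibility at least $\tau t\|Cx\|/\sqrt{q+1/2}$, and every $\nu$-visible pole of $\theta$ is $\tau\nu$-visible in $\theta'$.
2. It has the same $\mathcal R$, $\mathcal S$ and $CA^kK$ as $\theta$.
3. For every $T$, the covariances of $(y_0,\dots,y_T)$ satisfy $\Sigma'=\Sigma+(\alpha-1)\mathcal E\mathcal E^\top$, where
$$\|\mathcal E\|_{\rm F}^2=t^2\sum_{k=0}^T\|CA^kx-z^kCx\|^2 .$$
4. If $A$ is normal and $\|A\|,|z|\le\rho<1$, then $\theta$ and $\theta'$ are $\beta$-regular whenever $\beta\ge\max\{8(1-\rho^2)^{-2},\|C\|,\|\mathcal R\|\}$.

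*Proof.* If $q=1$, put $Z=z$, $X=tx$ and $e=1$. If $q=2$, put
$$Z=\begin{bmatrix}\operatorname{Re}z&\operatorname{Im}z\\-\operatorname{Im}z&\operatorname{Re}z\end{bmatrix},\qquad X=t\,[\operatorname{Re}x\ \ \operatorname{Im}x],\qquad e=\begin{bmatrix}1\\ \mathrm i\end{bmatrix}.$$
In both cases $Ze=ze$, $Xe=tx$ and $\|X\|\le t$. With $B=XZ-AX$, define $\mathcal R'=\mathcal R$ and
$$A'=\begin{bmatrix}A&B\\ \mathbf 0&Z\end{bmatrix},\qquad C'=[\,C\ \ \mathbf 0\,],\qquad \mathcal Q'=\mathbf I-\begin{bmatrix}B\\Z\end{bmatrix}\begin{bmatrix}B\\Z\end{bmatrix}^\top .$$
Since $\|B\|^2+\|Z\|^2\le\tau^2+|z|^2=1-\tau^2$, we have $\tau^2\mathbf I\preceq\mathcal Q'\preceq\mathbf I$. Passing to coordinates in which $\mathcal Q'=\mathbf I$ therefore multiplies lengths by a factor between $1$ and $1/\tau$.

*Property 1.* We have
$$A'=U\operatorname{diag}(A,Z)\,U^{-1},\qquad U=\begin{bmatrix}\mathbf I&X\\ \mathbf 0&\mathbf I\end{bmatrix}.$$
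The eigenvectors of $A'$ are thus the vectors $(v,0)$, with $v$ an eigenvector of $A$, and the multiples of $(tx,e)$ and of its conjugate. None is annihilated by $C'$, so $\theta'$ is observable. The visibility bounds follow from $\|(tx,e)\|^2\le q+1/2$.

*Property 2.* Let $P'=\operatorname{diag}(P,\mathbf I_q)$ and $P_+=P-PC^\top\mathcal S^{-1}CP$. The Riccati map of $\theta'$ sends $P'$ to
$$A'\operatorname{diag}(P_+,\mathbf I_q)A'^\top+\mathcal Q'=\operatorname{diag}(AP_+A^\top+\mathbf I,\ \mathbf I_q)=P'.$$
So $P'$ is its fixed point, which gives $\mathcal S'=\mathcal S$ and $K'=[K^\top\ \mathbf 0]^\top$. Hence $C'A'^kK'=CA^kK$.

*Property 3.* When the initial covariance is $P$, the Kalman filter is time invariant, and the output covariance $\Sigma_\star$ depends only on $\mathcal S$ and the matrices $CA^kK$. By property 2, it is common to both systems. For initial covariance $\alpha P$,
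$$\Sigma=\Sigma_\star+(\alpha-1)\Gamma_{T+1}P\,\Gamma_{T+1}^\top,$$
and likewise for $\theta'$. The similarity above gives $\Gamma'_{T+1}=[\Gamma_{T+1}\ \ \mathcal E]$, where the $k$-th block of $\mathcal E$ is
$$\mathcal E_k=CXZ^k-CA^kX. \tag{4}$$
Thus $\Sigma'-\Sigma=(\alpha-1)\mathcal E\mathcal E^\top$. Since $\mathcal E_k$ is real, $\|\mathcal E_k\|_{\rm F}=\|\mathcal E_ke\|=t\|z^kCx-CA^kx\|$.

*Property 4.* The matrix $\operatorname{diag}(A,Z)$ is normal, and $\|U\|\|U^{-1}\|\le4$. From $P\preceq APA^\top+\mathbf I$ we get $\|P\|\le(1-\rho^2)^{-1}$. In normalized coordinates, $\theta'$ therefore has eigenvector condition number at most $4/\tau$, Riccati solution of norm at most $\tau^{-2}(1-\rho^2)^{-1}$, and output matrix of norm at most $\|C\|$. Finally, $\tau^2\ge(1-\rho^2)/2$. ∎

The last lemma builds a single-output system that imitates a mode at $z$.

**Lemma 6.** Let $E$, $z$ and $\omega$ be as in Theorem 3, with $E\cup\{z\}$ contained in the disc $|\zeta|\le\rho<1$. For every integer $D\ge1$, there are a real normal matrix $A_0$, a real row vector $c$ and a vector $x$, real if $z$ is real, such that:

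1. $A_0$ has order $\ell\le4D+2$, and its eigenvalues are simple and lie in $E$;
2. $\|c\|^2\le3$, and $|cv|^2\ge1/\ell$ for every unit eigenvector $v$ of $A_0$;
3. $\|x\|\le1$, $cx=\rho^{\omega D}/2$, and
$$\sum_{k\ge0}|cA_0^kx-z^kcx|^2\le\Big(D+\frac3{1-\rho^2}\Big)\rho^{2D}.$$

*Proof.* Put $R=\rho^{-D}$. By Lemma 3, every $f=\sum_{k<D}f_k\zeta^k$ satisfies
$$|f(z)|\le\big(R^\omega\|f\|_E\big)^{1-\omega}\big(R^{\omega-1}\|f\|_{\mathbb T}\big)^{\omega}\le R^\omega\|f\|_E+R^{\omega-1}\sum_k|f_k| .$$
The right-hand side is the support function of the compact convex subset
$$R^\omega\operatorname{conv}\{(\sigma\lambda^k)_{k<D}:\ \lambda\in E,\ |\sigma|=1\}+\{e:\ \max_k|e_k|\le R^{\omega-1}\}$$
of $\mathbb C^D$. By the separation theorem, this set contains $(z^k)_{k<D}$. By Carathéodory's theorem, there are at most $2D+1$ distinct points $\lambda_i\in E$ and complex weights $a_i$ with
$$\sum_i|a_i|\le R^\omega,\qquad\Big|\sum_ia_i\lambda_i^k-z^k\Big|\le R^{\omega-1}\quad(0\le k<D).$$

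Change $a_1$ by at most $R^{\omega-1}$ so that $\sum_ia_i=1$, and put $b_i=a_i/(2R^\omega)$ and $b=1/(2R^\omega)$. Then $\sum_i|b_i|\le1$ and $\sum_ib_i=b$. The error $|\sum_ib_i\lambda_i^k-bz^k|$ is at most $\rho^D$ for $k<D$, and at most $\frac32\rho^k$ for every $k$.

Add any missing conjugate points with weight zero, and let $\ell$ be the total number of points. Write $\bar\imath$ for the index of $\overline{\lambda_i}$. Let $A_0$ be a real normal matrix with eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$ satisfying $v_{\bar\imath}=\overline{v_i}$. Define
$$\mu_i=\frac1\ell+|b_i|+|b_{\bar\imath}|,\qquad c=\sum_i\sqrt{\mu_i}\,v_i^{\rm H},\qquad x=\sum_i\frac{b_i}{\sqrt{\mu_i}}\,v_i .$$
Then $c$ is real, $\|c\|^2=\sum_i\mu_i\le3$, $\|x\|^2\le\sum_i|b_i|\le1$, and $cA_0^kx=\sum_ib_i\lambda_i^k$. The three properties follow. If $z$ is real, replacing $x$ by its real part preserves them. ∎

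### A.2 The proof of Lemma 1

Write $y_p=\Gamma_Tx_0+n_p$ and $y_f=\Gamma_Tx_1+n_f$. The noise terms $n_p$ and $n_f$ have the same law. The first is independent of $x_0$, and the second is independent of $(x_1,y_0)$. Since $\operatorname{Cov}(x_1\mid y_0)=\operatorname{Ric}(\alpha P)$, the identity holds with
$$W=\frac{\operatorname{Ric}(\alpha P)-\alpha P}{1-\alpha}.$$

In the semidefinite order,
$$\operatorname{Ric}(\Pi)=\min_L\big\{(A-LC)\Pi(A-LC)^\top+L\mathcal RL^\top+\mathcal Q\big\}.$$
So $\operatorname{Ric}$ is monotone and concave, with $\operatorname{Ric}(\mathbf 0)=\mathcal Q$ and $\operatorname{Ric}(P)=P$. For $\alpha<1$ this gives
$$\alpha P+(1-\alpha)\mathcal Q\preceq\operatorname{Ric}(\alpha P)\preceq P.$$
For $\alpha>1$ both inequalities are reversed, because $P$ then lies between $\mathbf 0$ and $\alpha P$. Subtracting $\alpha P$ and dividing by $1-\alpha$ gives $\mathcal Q\preceq W\preceq P$. ∎

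### A.3 The proof of Lemma 2

Let $\Sigma$ be the covariance of $(y_0,\dots,y_T)$, and let $\widehat\Sigma$ be its sample version. The singular values of an $N\times d$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt d+s)$ with probability at least $1-2e^{-s^2/2}$ [23]. Hence, with probability at least $1-\delta$,
$$(1-\xi)\Sigma\preceq\widehat\Sigma\preceq(1+\xi)\Sigma.$$
Principal submatrices and Schur complements are monotone and homogeneous, so the same bounds hold for $\widehat\Sigma_p$ and $\widehat\Sigma_f$.

Put $\Xi=(\Sigma_f+\Sigma_p)/|1-\alpha|$. The first term of $\widehat{\mathcal G}_T$ lies between $\mathcal G_T-\xi\Xi$ and $\mathcal G_T+\xi\Xi$. Since $\xi\le1/2$, the second lies between $\xi\Xi$ and $3\xi\Xi$. This proves (1).

Let $v$ be a unit eigenvector for $\lambda$ with $\|Cv\|\ge\nu$. Then $W\succeq\mathbf I\succeq vv^{\rm H}$ and $\Gamma_Tv=\Psi(\lambda)Cv$. So $\lambda$ passes the test in Step 3 with $u=\nu Cv/\|Cv\|$.

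Next, $F\Gamma_T=Cf(A)$, $F\Psi(z)=f(z)\mathbf I_m$ and $\|F\|\le\|f\|_{\mathbb T}$. Multiplying (1) by $F$ and $F^{\rm H}$ gives (2). Doing the same with the inequality in Step 3 gives $\nu|f(z)|\le\widehat g(f)$.

For a $\beta$-regular system, Lemma 1 gives $\|W\|\le\beta$, and every function $h$ on $\lambda(A)$ satisfies
$$\|h(A)\|\le\beta\|h\|_{\lambda(A)}. \tag{5}$$
In particular, $\|\operatorname{Cov}(y_k)\|\le\alpha\beta^5+k\beta^4+\beta$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So $\|\Sigma_p\|$ and $\|\Sigma_f\|$ are at most $T(T+1+\alpha)\beta^5$, and $\eta\le\overline\eta$. Inequality (3) now follows from (2) and (5). ∎

### A.4 The proof of Theorem 1

Since $121^2<e^{10}$, a sufficiently large $c_\alpha$ ensures that $\overline\eta\le121^{-k}$. On the event (1) we have $\lambda(A)\subset\widehat\Lambda\cap\mathbb R$.

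Conversely, let $z\in\widehat\Lambda\cap\mathbb R$ be at distance $r\le2$ from $\lambda(A)$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, put
$$f(\zeta)=\mathsf T_k\Big(1+\frac{r^2-(\zeta-z)^2}2\Big).$$
At the poles, the argument of $\mathsf T_k$ lies in $[-1,1]$, so $\|f\|_{\lambda(A)}\le1$. On $\mathbb T$ the argument has modulus at most $5$, so $\|f\|_{\mathbb T}\le(5+\sqrt{26})^k\le11^k$. Since $\operatorname{arsinh}$ is concave on $[0,1]$ and $\operatorname{arsinh}1>7/8$,
$$f(z)=\cosh\big(2k\operatorname{arsinh}(r/2)\big)\ge\tfrac12e^{7kr/8}.$$
Inequality (3) gives $\nu e^{7kr/8}\le2(\beta^3+1)\le4\beta^3$, as required. ∎

### A.5 The proof of Theorem 2

**i)** Let $z\in\widehat\Lambda$, and let $u$ be as in Step 3. By (1),
$$\Psi(z)uu^{\rm H}\Psi(z)^{\rm H}\preceq MM^{\rm H},\qquad M=[\,\Gamma_TW^{1/2}\ \ \sqrt\eta\,\mathbf I\,].$$
So $\Psi(z)u$ is the image under $M$ of a vector of norm at most one. Dividing by $w=\|W\|^{1/2}\ge1$ gives $x$ and $e=(e_0,\dots,e_{T-1})$ with
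$$z^ku/w=CA^kx+e_k,\qquad\|x\|\le1,\qquad\|e\|\le\sqrt\eta/w .$$
The case $k=0$ shows that $\|Cx\|\ge(\nu-\sqrt\eta)/w\ge\nu'$. Moreover, $CA^kx-z^kCx=z^ke_0-e_k$. The $\ell^2$ norm of this sequence over $1\le k<T$ is at most
$$\sqrt{T-1}\,\|e_0\|+\|(e_1,\dots,e_{T-1})\|\le\sqrt T\,\|e\|\le\sqrt{T\eta}.$$

**ii)** Let $x$ attain $d=d_{\nu,T}(z)$. If $z$ is real, replace $x$ by its real or imaginary part, chosen so that $\|Cx\|\ge\nu/\sqrt2$. This does not increase the residual. Apply Lemma 5. In both cases, the visibility of $z$ is at least $\tau t\nu/2$, which is the stated value.

The difference $\Delta=\Sigma'-\Sigma$ satisfies $\|\Delta\|_{\rm F}\le|1-\alpha|d^2/2$, and both covariances dominate $\lambda_{\min}(\mathcal R)\mathbf I$. For one trajectory, the two Kullback–Leibler divergences sum to
$$\tfrac12\operatorname{tr}\big(\Sigma^{-1}\Delta\,\Sigma'^{-1}\Delta\big)\le\frac{\|\Delta\|_{\rm F}^2}{2\lambda_{\min}(\mathcal R)^2}.$$
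Additivity over the $N$ trajectories and Pinsker's inequality complete the proof. ∎

### A.6 The proof of Theorem 3

#### A.6.1 The upper bound

Take $\delta=1/4$, and declare a pole at $z$ if $z\in\widehat\Lambda$. Under the alternative, this is correct on the event (1).

Fix $\omega'\in(0,\omega)$, and take $p$ from Lemma 3. Let $f=p^k$, where $k$ is the least integer with $\|p\|_{\mathbb T}^{k\omega'}\ge3\beta^3/\nu$. Then
$$\nu|f(z)|\ge3\beta^3,\qquad\|f\|_E\le1,\qquad\|f\|_{\mathbb T}=\kappa^{1/(2\omega')+o(1)} .$$
Take $T=\deg f+1=\mathcal O(\log\kappa)$, so that $\overline\eta=\kappa^{o(1)}\sqrt{m/N}$. Some $N=m\kappa^{2/\omega'+o(1)}$ then gives $\sqrt{\overline\eta}\,\|f\|_{\mathbb T}\le1$. For a system in $\mathscr C(E)$, inequality (3) now rules out $z\in\widehat\Lambda$. Letting $\omega'\uparrow\omega$ proves the bound.

#### A.6.2 The hard systems

Choose $\rho$ as in Lemma 6, and let $D$ be the largest integer with
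$$D\le\frac{(1-\rho^2)\kappa}{12},\qquad(1-\rho^2)\rho^{\omega D}\ge16\nu. \tag{6}$$
Then $D\to\infty$ as $\kappa\to\infty$. Take $A_0$, $c$ and $x$ from Lemma 6, and let
$$\theta_0=(\mathbf I_m\otimes A_0,\ \mathbf I_m\otimes c,\ \mathbf I,\ \mathbf I).$$
This system consists of $m$ independent observable channels. For each $u\in\{\pm m^{-1/2}\}^m$, let $\theta_u$ be obtained from $\theta_0$ by Lemma 5 with the vector $u\otimes x$.

All these systems have order at most $m(4D+2)+2\le8mD\le n$, and they are $\beta$-regular for large $\kappa$. Their poles in $E$ have squared visibility at least $(1-\rho^2)/(12D)\ge\nu^2$. In $\theta_u$, the poles $z$ and $\bar z$ have visibility at least $(1-\rho^2)\rho^{\omega D}/16\ge\nu$. Hence $\theta_0\in\mathscr C(E)$ and $\theta_u\in\mathscr C(E\cup\{z,\bar z\})$.

#### A.6.3 Final proof

Fix any $T$, and order the outputs by channel. Under $\theta_0$, one trajectory has covariance $\mathbf I_m\otimes\Sigma_0$ with $\Sigma_0\succeq\mathbf I$. By (4), the matrix $\mathcal E$ of $\theta_u$ has the form $u\otimes\mathcal E_\circ$, where $\mathcal E_\circ$ does not depend on $u$. After whitening, the covariances are therefore $\mathbf I$ and $\mathbf I+uu^\top\otimes H$, where
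$$H=(\alpha-1)\Sigma_0^{-1/2}\mathcal E_\circ\mathcal E_\circ^\top\Sigma_0^{-1/2},\qquad\|H\|_{\rm F}\le h\triangleq|1-\alpha|\Big(D+\frac3{1-\rho^2}\Big)\rho^{2D}.$$
For large $\kappa$ we have $h^2\le1/2$.

Let $\Delta_1,\Delta_2$ be symmetric matrices of norm less than one. A Gaussian integral shows that the likelihood ratios of $\mathcal N(\mathbf 0,\mathbf I+\Delta_1)$ and $\mathcal N(\mathbf 0,\mathbf I+\Delta_2)$ with respect to $\mathcal N(\mathbf 0,\mathbf I)$ have inner product $\det(\mathbf I-\Delta_1\Delta_2)^{-1/2}$. Let $h_j$ be the eigenvalues of $H$, and let $u,u'$ be independent and uniform. For $N$ trajectories, the $\chi^2$ divergence of the uniform mixture of the $\theta_u$ from $\theta_0$ then satisfies
$$1+\chi^2=\mathbb E\prod_j\big(1-(u^\top u')^2h_j^2\big)^{-N/2}\le\mathbb E\,e^{Nh^2(u^\top u')^2}.$$

The variable $u^\top u'$ is an average of $m$ independent signs, so $\mathbb Ee^{s\,u^\top u'}\le e^{s^2/(2m)}$. Averaging this over $s\sim\mathcal N(0,2Nh^2)$ shows that, if $Nh^2\le m/4$,
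$$1+\chi^2\le(1-2Nh^2/m)^{-1/2}\le\sqrt2 .$$
The total variation distance is then at most $\frac12\sqrt{\chi^2}<\frac12$, so no test has both errors at most $1/4$. Consequently,
$$N_{\rm test}(E,z)>\frac m{4h^2}=\Omega\big(m\,\rho^{-4D}/D^2\big).$$

If $\omega>0$, the second constraint in (6) is the active one for large $\kappa$. Then $\rho^{-D}=\Theta(\kappa^{1/(2\omega)})$, and the bound is $\Omega(m\kappa^{2/\omega}/\log^2\kappa)$. If $\omega=0$, the second constraint holds for all large $\kappa$. Then $D=\Theta(\kappa)$, and the bound is $me^{\Omega(\kappa)}$. ∎

### A.7 The proof of Theorem 4

The estimator has two stages. The first finds points that lie within about $2\varepsilon$ of a pole. The second locates one such pole accurately for each point, which allows the error to be halved.

#### A.7.1 The filters

Fix a small $\gamma>0$, put $r=2\varepsilon-3\gamma$, and fix $0<\omega'<\frac4\pi\arctan r$. Constants in the upper bound may depend on these choices. Choose $\rho<1$ with $\frac4\pi\arctan(\rho r)>\omega'$.

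For $s\in[-1,1]$, the compact set $\rho E_{s,r}\subset\mathbb D$ is contained in $E_{\rho s,\rho r}$. Lemma 4 therefore gives $\omega_{\rho E_{s,r}}(\rho s)>\omega'$. Take the corresponding polynomial $p$ from Lemma 3, and put $p_s(\zeta)=p(\rho\zeta)$. By the maximum principle,
$$\|p_s\|_{E_{s,r}}\le1<\|p_s\|_{\mathbb T}^{\omega'}<|p_s(s)|.$$
The last inequality persists on an open interval around $s$, which we take inside $(s-\gamma,s+\gamma)$. Finitely many such intervals $I_j$, around points $s_j$, cover $[-1,1]$.

Fix also a grid of $J$ points of $[-1,1]$ such that every point of $[-1,1]$ is within $\gamma/2$ of the grid. Let $l$ be the least integer with
$$\vartheta\triangleq(1-\gamma^2/16)^l\le\frac1{2J\beta^3},$$
and put $M=1+5J\beta^5/\vartheta$. Both $M$ and $2^l$ are $\kappa^{o(1)}$. For each grid point $a$, define
$$h_a(\zeta)=\big(1-(\zeta-a)^2/4\big)^l .$$
Then $\|h_a\|_{\mathbb T}\le2^l$. On $[-1,1]$ we have $0\le h_a\le1$, with $h_a\ge\vartheta$ within distance $\gamma/2$ of $a$ and $h_a\le\vartheta^2$ at distance $\gamma$ or more.

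Let $f_j$ be the least power of $p_{s_j}$ with $\|f_j\|_{\mathbb T}^{\omega'}\ge M/\nu$. Then
$$|f_j|\ge M/\nu\ \text{ on }I_j,\qquad|f_j|\le1\ \text{ on }E_{s_j,r},\qquad\|f_j\|_{\mathbb T}=\kappa^{1/(2\omega')+o(1)} .$$
Take $\delta=1/4$, and take $T=\mathcal O(\log\kappa)$ larger than the degrees of all the $f_jh_a$. Some $N=m\kappa^{2/\omega'+o(1)}$ ensures that $\sqrt{\overline\eta}\,2^l\|f_j\|_{\mathbb T}\le1$ for all $j$. On the event (1), inequality (2) then gives
$$\|Cf(A)\|\le\widehat g(f)\le\beta\|Cf(A)\|+1 \tag{7}$$
for each polynomial $f$ of the form $f_j$ or $f_jh_a$.

#### A.7.2 The upper bound

Retain the indices $j$ with $\widehat g(f_j)\ge M$. For each of them, let $a_j$ be a grid point that maximizes $\widehat g(f_jh_a)$. Return the set of midpoints $(s_j+a_j)/2$.

*Claim.* On the event (1), for each retained $j$ there is a pole $\lambda'$ with $|\lambda'-a_j|<\gamma$ and $|\lambda'-s_j|<r$.

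To prove the claim, put $\sigma=\|Cf_j(A)\|$ and $\Theta=\sigma\vartheta/(J\beta)$. By (7), $\sigma\ge(M-1)/\beta$, so $\Theta\ge5\beta^3$.

Partition the poles according to their nearest grid point, and let $\mathbf 1_a$ be the indicator of the part assigned to $a$. The matrices $\mathbf 1_a(A)$ sum to $\mathbf I$, so some $a$ has $\|C(f_j\mathbf 1_a)(A)\|\ge\sigma/J$. Write $f_j\mathbf 1_a=(f_jh_a)(\mathbf 1_a/h_a)$, where the second factor is taken to be zero outside that part. By (5), $\|(\mathbf 1_a/h_a)(A)\|\le\beta/\vartheta$. Hence
$$\widehat g(f_jh_a)\ge\|C(f_jh_a)(A)\|\ge\Theta .$$

Now let $b$ be a grid point such that no pole is both at distance less than $\gamma$ from $b$ and at distance less than $r$ from $s_j$. At the poles closer than $\gamma$ to $b$ we have $|f_jh_b|\le1$. At all other poles we have $h_b\le\vartheta^2$. Splitting the spectrum into these two parts and using (5) gives
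$$\|C(f_jh_b)(A)\|\le\beta^2+\beta\vartheta^2\sigma.$$
By (7),
$$\widehat g(f_jh_b)\le2\beta^3+\beta^2\vartheta^2\sigma\le\tfrac25\Theta+\tfrac12\Theta<\Theta .$$
So $b$ is not a maximizer, and the claim follows.

By the claim, each returned midpoint is within $(r+\gamma)/2\le\varepsilon$ of a pole. Conversely, each pole $\lambda$ lies in some $I_j$, and this $j$ is retained because $\widehat g(f_j)\ge\|Cf_j(A)\|\ge\nu|f_j(\lambda)|\ge M$. The claim gives $|a_j-s_j|<r+\gamma$, so the corresponding midpoint is within $\gamma+(r+\gamma)/2=\varepsilon$ of $\lambda$.

The Hausdorff error is thus at most $\varepsilon$. As $\gamma\downarrow0$ and $\omega'\uparrow\frac4\pi\arctan2\varepsilon$, the exponent $2/\omega'$ tends to $\pi/(2\arctan2\varepsilon)$.

#### A.7.3 The lower bound

Take $2\varepsilon<r<\rho<1$, $E=[-\rho,-r]\cup[r,\rho]$ and $z=0$. An $\varepsilon$-accurate estimate comes within $\varepsilon$ of the origin if $0$ is a pole. It stays at distance at least $r-\varepsilon>\varepsilon$ from the origin if all poles lie in $E$. An estimator therefore yields a test, and Theorem 3 gives
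$$N_{\rm est}([-1,1],\varepsilon)\ge m\,\kappa^{2/\omega_E(0)+o(1)} .$$
As $\rho\uparrow1$, monotone convergence of the hitting events and Lemma 4 give $\omega_E(0)\downarrow\frac4\pi\arctan r$. Letting $r\downarrow2\varepsilon$ proves the formula.

It remains to obtain exactly $n$ distinct poles. In the proof of Lemma 6, increase $\mu_1$ to $4$. This preserves every conclusion except that now $\|c\|^2\le7$. Since $z=0$, each system of Section A.6.2 has $\frac12\mathbf I\preceq\mathcal Q\preceq\mathbf I$ in the coordinates in which it was constructed.

Raise its order to $n$ by appending unobserved states with eigenvalue $\lambda_1$ and independent unit noise, assigning at most $\lceil\kappa\rceil$ of them to each channel. The output law is unchanged. In each channel, $v_1$ and the appended states span a space of eigenvectors of dimension at most $2\kappa$. This space has an orthonormal basis whose elements have equal overlap with $v_1$. Each element $v$ of this basis satisfies $\|Cv\|^2\ge2/\kappa$, and so has visibility at least $\nu$ in normalized coordinates.

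Keeping the resulting eigenbasis fixed, perturb the nonzero eigenvalues within $E$ to make them distinct. The new system is observable, has $n$ distinct $\nu$-visible poles, and is $\beta$-regular for large $\kappa$. On stable systems, $P$ depends continuously on $A$. For given $N$ and $T$, a sufficiently small perturbation therefore keeps the total variation distance in Section A.6.3 below $1/2$. ∎

### A.8 The proof of Theorem 5

Suppose first that $E$ equals its outer boundary. For $s\in E$, let $E_s=\{\lambda\in E:|\lambda-s|\ge\varepsilon/2\}$. The open disc of radius $\varepsilon/2$ around $s$ meets the unbounded component of $\mathbb C\setminus E$. So $s$ lies in the unbounded component of $\mathbb C\setminus E_s$, and $\omega_{E_s}(s)>0$. Lemma 3 gives a polynomial $p_s$ with $\|p_s\|_{E_s}\le1<|p_s(s)|$. If $E_s$ is empty, take $p_s=2$.

By compactness, $E$ is covered by finitely many discs $U_s$, centred at points $s\in E$ and of radius at most $\varepsilon/2$, with $\inf_{U_s}|p_s|>1$. For a suitable $k=\mathcal O(\log\kappa)$, each $f=p_s^k$ satisfies $\nu|f|\ge3\beta^3$ on $U_s$ and $\|f\|_{\mathbb T}=\kappa^{\mathcal O(1)}$. Take $\delta=1/4$, $T=\mathcal O(\log\kappa)$ and $N=m\kappa^{\mathcal O(1)}$ such that $\deg f<T$ and $\sqrt{\overline\eta}\,\|f\|_{\mathbb T}\le1$ for all these $f$.

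By (3), $\widehat\Lambda$ can meet $U_s$ only if some pole lies outside $E_s$, that is, within $\varepsilon/2$ of $s$. Since $\widehat\Lambda$ contains all poles, $d_{\rm H}(\widehat\Lambda\cap E,\lambda(A))\le\varepsilon$ on the event (1).

Suppose now that some $z\in E$ is not on the outer boundary $E_0$ of $E$. Every path from $z$ to $\mathbb T$ meets $E_0$, so $\omega_{E_0}(z)=0$. If $2\varepsilon<\operatorname{dist}(z,E_0)$, an $\varepsilon$-accurate estimator on $\mathscr C(E)$ distinguishes $\mathscr C(E_0)$ from the systems in $\mathscr C(E_0\cup\{z,\bar z\})$ that have a pole at $z$. Part ii) of Theorem 3 completes the proof. ∎

## References

[1] S. Sun, W. Hu, X. Wang, Finite sample analysis of subspace identification for stochastic systems, arXiv:2501.18853.

[2] P. Van Overschee, B. De Moor, *Subspace Identification for Linear Systems*, Kluwer, 1996.

[3] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht, Learning without mixing: Towards a sharp analysis of linear system identification, COLT, 2018.

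[4] S. Oymak, N. Ozay, Revisiting Ho–Kalman-based system identification: Robustness and finite-sample analysis, IEEE Trans. Automat. Control 67 (2022).

[5] Y. Zheng, N. Li, Non-asymptotic identification of linear dynamical systems using multiple trajectories, arXiv:2009.00739.

[6] A. Tsiamis, G. J. Pappas, Finite sample analysis of stochastic system identification, arXiv:1903.09122.

[7] L. Xin, G. Chiu, S. Sundaram, Learning the dynamics of autonomous linear systems from multiple trajectories, arXiv:2203.12794.

[8] J. He, I. Ziemann, C. R. Rojas, S. J. Qin, H. Hjalmarsson, Finite sample analysis of open-loop subspace identification methods, arXiv:2501.16639.

[9] A. Bakshi, A. Liu, A. Moitra, M. Yau, A new approach to learning linear dynamical systems, STOC, 2023.

[10] S. Sun, X. Wang, Finite sample analysis of system poles for Ho-Kalman algorithm, arXiv:2503.16331.

[11] S. Sun, J. Li, Y. Mo, Finite sample analysis of MIMO systems identification, arXiv:2310.11790.

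[12] J. Li, Y. Lu, Y. Mo, J. Chen, Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection, arXiv:2512.21096.

[13] M. Morf, G. S. Sidhu, T. Kailath, Some new algorithms for recursive estimation in constant, linear, discrete-time systems, IEEE Trans. Automat. Control 19 (1974).

[14] J. Capon, High-resolution frequency-wavenumber spectrum analysis, Proc. IEEE 57 (1969).

[15] M. T. Vu, F. Bachoc, E. Pauwels, Rate of convergence for geometric inference based on the empirical Christoffel function, arXiv:1910.14458.

[16] L. N. Trefethen, Quantifying the ill-conditioning of analytic continuation, BIT Numer. Math. 60 (2020).

[17] Y. Polyanskiy, A. T. Suresh, Y. Wu, Sample complexity of population recovery, COLT, 2017.

[18] A. Lindquist, G. Picci, *Linear Stochastic Systems*, Springer, 2015.

[19] Q. Berthet, P. Rigollet, Optimal detection of sparse principal components in high dimension, Ann. Statist. 41 (2013).

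[20] B. D. O. Anderson, J. B. Moore, *Optimal Filtering*, Prentice-Hall, 1979.

[21] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[22] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[23] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 2001.
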